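# No sufficiently accurate strong Wolfe line search makes the Polak-Ribière-Polyak conjugate gradient method globally convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known examples of failure of the Polak-Ribière-Polyak (PRP) method follow one starting point and one sequence of step lengths. They leave open whether a better choice among the strong Wolfe steps would restore convergence. We show that it would not when the curvature tolerance is small. We construct a $C^\infty$ function of three variables with bounded level sets, an open set of starting points and a threshold $\bar\omega>0$ with the following property: every sequence of steps that satisfies the strong curvature condition with tolerance at most $\bar\omega$ keeps the gradients away from zero. The threshold is not computed. For small tolerances, the same function traps the Hestenes-Stiefel, Liu-Storey, untruncated Hager-Zhang and memoryless BFGS methods. No such example exists in two variables. In the other direction, for any tolerance below one, a Wolfe line search with bounded extrapolation drives the whole PRP gradient sequence to zero when the function is real analytic with a bounded level set and the line searches terminate.

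**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, counterexample, attracting cycle

**AMS subject classification.** 90C26, 90C30, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$, and write $g_k=g(x_k)$. The PRP method [12, 13] looks for a stationary point of $f$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.1}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

$$\beta_{k+1}=\frac{(g_{k+1}-g_k)^\top g_{k+1}}{\|g_k\|^2}. \tag{1.3}$$

The step length is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\omega_1\alpha_kg_k^\top d_k, \tag{1.4}$$

$$|g_{k+1}^\top d_k|\le\omega_2|g_k^\top d_k|, \tag{1.5}$$

with $0<\omega_1<\omega_2<1$, and the descent condition

$$g_{k+1}^\top d_{k+1}<0. \tag{1.6}$$

Armand [2] designed a line search that relaxes (1.4) in order to obtain (1.5) and (1.6), and proved that the PRP method then converges on strongly convex functions. The guarantees available for general nonconvex functions give up either (1.3) or (1.5). Gilbert and Nocedal [6] truncate $\beta_{k+1}$ at zero. Armand [2] computes it from an intermediate point of the line search. Grippo and Lucidi [7] keep the formula but accept short steps. By contrast, the Fletcher-Reeves method converges with every strong Wolfe line search for which $\omega_2<1/2$ [1].

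The usual justification for these changes is the example of Powell [15], in which the PRP method with exact line searches cycles near eight nonstationary points of $\mathbb R^3$. Related examples were given for the BFGS method by Dai [3, 4] and Mascarenhas [11]. Recently Diao [5] treated a class that includes the Hestenes-Stiefel method, for all Wolfe constants, with first local minimizers as steps and unbounded level sets. Each of these constructions exhibits one orbit, and so shows that *some* admissible sequence of steps fails. But (1.5) leaves an interval of choices at every iteration, and a line search needs only one good sequence. The question behind [2] therefore remains: can the line search alone, while respecting (1.5), make the method (1.1)–(1.3) globally convergent?

This paper gives a negative answer for all sufficiently small $\omega_2$. On a single $C^\infty$ function of three variables with bounded level sets, and from an open set of starting points, *every* sequence of steps satisfying (1.5) fails (Theorem 3.2). No decrease condition is assumed, so no relaxation of (1.4) can help. The steps may be chosen at random, or with complete knowledge of $f$. Each line search function has only one stationary point, and all the directions are sufficient descent directions. The threshold on $\omega_2$ comes from a continuity argument, and we make no claim for the common value $\omega_2=0.1$.

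We borrow from [15, 11] the use of a limit cycle that is approached geometrically and becomes periodic after rescaling. The new ingredient is that the rescaled cycle is attracting. The minimizer along a search line moves when the line is perturbed, and we design $f$ so that this movement corrects the perturbation.

Section 2 constructs the cycle. Section 3 proves the main theorem and extends it to other conjugate gradient formulas. Our function is constant on a segment, and Section 4 shows that this is the only obstruction on a bounded level set. In the absence of such a segment, the bounded extrapolation line search of [2] gives $g_k\to0$ with the original formula (1.3), for every $\omega_2<1$, provided that each line search terminates.

## 2 The limit iteration

We write points of $\mathbb R^3$ as $x=(t,z)$, with $z\in\mathbb R^2$. Let $Q=\operatorname{diag}(1,-1)$ and $\Sigma(t,z)=(-t,Qz)$. For a nonzero vector $v$, let $v^*=v/\|v\|^2$. Near the cycle, the function will be

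$$f_0(t,z)=z^\top G(t),$$

where $G:\mathbb R\to\mathbb R^2$ is smooth and $G(-t)=QG(t)$. Thus $f_0\circ\Sigma=f_0$. On the $t$-axis, $f_0$ vanishes and has gradient $(0,G(t))$.

A *line* is an affine map $\ell:\mathbb R\to\mathbb R^2$, with slope $\ell'$. We set $\varphi_\ell=\ell^\top G$ and $(R\ell)(\tau)=Q\ell(-\tau)$. A point $x$ and a direction $d$ have *state* $(\ell,s,h,\sigma)$, with $h>0$ and $\sigma=\pm1$, if

$$x=(s,h\ell(s)),\qquad d=\sigma\|G(s)\|^2(1/h,\ell').$$

The pair $(\Sigma x,\Sigma d)$ then has state $(R\ell,-s,h,-\sigma)$.

Consider a step from a state with $\sigma=1$ to the point $x^+=(t,h\ell(t))$, where $t>s$. The gradient there is $g^+=(h\ell(t)^\top G'(t),G(t))$, so that

$$(g^+)^\top d=\|G(s)\|^2\varphi_\ell'(t). \tag{2.1}$$

We allow errors in the new direction: $d^+=-g^++\tilde\beta d+r$, where $\tilde\beta=(1+e)\beta$, the scalar $\beta$ is given by (1.3), and $r=(r^t,r^z)$. Put

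$$\eta=\frac{\tilde\beta\|G(s)\|^2+hr^t-h^2\ell(t)^\top G'(t)}{\|G(t)\|^2}.$$

Comparing components shows that the new state is $(\ell^+,t,h^+,\sigma^+)$, where

$$\sigma^+=\operatorname{sign}\eta,\quad h^+=\frac h{|\eta|},\quad \ell^+(t)=|\eta|\ell(t),\quad (\ell^+)'=\sigma^+\frac{\tilde\beta\|G(s)\|^2\ell'-G(t)+r^z}{\|G(t)\|^2}. \tag{2.2}$$

As long as $G(s)$, $G(t)$ and $\eta$ are nonzero, these formulas are smooth in all their arguments, including at $h=0$. When $h$, $e$ and $r$ vanish, they reduce to

$$\eta=1-G(s)^\top G(t)^*,\qquad \ell^+(\tau)=|\eta|\ell(\tau)-\sigma^+(\tau-t)G(t)^*.$$

Our cycle starts at $s=-1$, stops at a point $\mu\in(0,1)$, and continues to $1$. There it turns back and repeats the mirror image of these two steps. With exact line searches and $h=0$, two steps followed by $\Sigma$ define a map $T$:

$$\begin{aligned}
&\varphi_\ell'(t_1)=0, &&\eta_1=1-G(s)^\top G(t_1)^*, &&\hat\ell(\tau)=\eta_1\ell(\tau)-(\tau-t_1)G(t_1)^*,\\
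&\varphi_{\hat\ell}'(t_2)=0, &&\eta_2=G(t_1)^\top G(t_2)^*-1, &&\check\ell(\tau)=\eta_2\hat\ell(\tau)+(\tau-t_2)G(t_2)^*,
\end{aligned} \tag{2.3}$$

$$T(\ell,s)=(R\check\ell,-t_2).$$

Here $t_1$ is near $\mu$, $t_2$ is near $1$, and $\eta_1,\eta_2>0$. The two steps divide $h$ by $\eta_1\eta_2$, so we need $\eta_1\eta_2>1$. If $t_1$ and $t_2$ were frozen, the linear part of the map $\ell\mapsto R\check\ell$ would be the expansion $\eta_1\eta_2R$. Stability must therefore come from the dependence of $t_1$ and $t_2$ on $\ell$.

The map $T$ involves $G$ only near three points. It can thus be formed from two maps $H_1,H_2$, by reading $G(t_1)=H_1(t_1)$, $G(t_2)=H_2(t_2)$ and $G(s)=QH_2(-s)$. This makes sense even for $\mu=1$. At a fixed point $(\ell_0,-1)$ of $T$, we denote the lines $\hat\ell$ and $\check\ell$ by $\ell_1$ and $\ell_2$.

**Lemma 2.1** *For every $\mu<1$ close to $1$, there are polynomial maps $H_1,H_2$ and a line $\ell_0$ with the following properties. The degrees are bounded, and the coefficients of $H_1,H_2,\ell_0,\ell_1$ converge as $\mu\to1$.*

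*(i) The pair $(\ell_0,-1)$ is a fixed point of $T$, with $t_1=\mu$, $t_2=1$, $(\ell_0^\top H_1)''(\mu)>0$ and $(\ell_1^\top H_2)''(1)>0$. At this point $\eta_1>\frac12$, $1<\eta_2<2$, $\eta_1\eta_2>1$, and the derivative of $T$ has spectral radius less than one.*

*(ii) The number $K=H_2(1)^\top H_1(\mu)^*$ lies in $(0,1)$ and has a positive limit as $\mu\to1$. Moreover,*
$$\Delta:=\ell_1(\mu)^\top H_1(\mu)-\ell_1(1)^\top H_2(1)=\tfrac12(1-\mu)K^2.$$

*(iii) The first components of $H_1(\mu)$, of $H_2(1)$, and of $\ell_1$ on $[\mu,1]$ exceed a positive constant independent of $\mu$. The affine map $P$ with $P(\mu)=H_1(\mu)$ and $P(-\mu)=QH_1(\mu)$ satisfies $(\ell_0^\top P)'<0$ on $[-\mu,\mu]$.*

**Proof.** Let $0<q<\frac14$ and $\theta=1+2q$. For $\varepsilon>0$, take

$$H_1=(u_1,\,v/\sqrt\varepsilon),\qquad H_2=(u_2,\,\sqrt\varepsilon\,wu_2^2),$$

where

$$\begin{aligned}
u_1&=c+q_1(t-\mu)+m_1(t-\mu)^2, & v&=1+(t-\mu),\\
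u_2&=1+q_2(t-1)+m_2(t-1)^2, & w&=\theta-(4-q+2q^2)(t-1).
\end{aligned}$$

Write lines as $\ell=(a,\sqrt\varepsilon\,b)$, with $a$ and $b$ scalar affine functions. Then

$$\ell^\top H_1=au_1+bv,\qquad \ell^\top H_2=au_2+\varepsilon bwu_2^2,$$

$$H_1^*=\frac{(\varepsilon u_1,\sqrt\varepsilon\,v)}{\varepsilon u_1^2+v^2},\qquad H_2^*=\frac{(1/u_2,\sqrt\varepsilon\,w)}{1+\varepsilon w^2u_2^2}.$$

Hence, in the coordinates $(a,b,s)$, the equations (2.3) extend smoothly to $\varepsilon=0$. There they do not involve $s$, one has $\eta_1=1$, and they read

$$(au_1+bv)'(t_1)=0,\qquad (au_2)'(t_2)=0,\qquad \eta_2=\frac{u_1(t_1)}{u_2(t_2)}+v(t_1)w(t_2)-1,$$

$$a^+(\tau)=\eta_2a(-\tau)-\frac{\tau+t_2}{u_2(t_2)},\qquad b^+(\tau)=-\eta_2\Big(b(-\tau)+\frac{\tau+t_1}{v(t_1)}\Big)+(\tau+t_2)w(t_2). \tag{2.4}$$

We first study the case $\varepsilon=0$, $\mu=c=1$, $q_1=q_2=q$. Substitution shows that

$$a_0(\tau)=\frac1{2q}-\frac\tau{2+2q},\qquad b_0=0$$

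is a fixed point, with $t_1=t_2=1$ and $\eta_2=\theta$. Since $a_0(1)>0$, we can fix $m_1$ and $m_2$ by the conditions $(a_0u_1)''(1)=1$ and $(a_0u_2)''(1)=4$.

Denote first-order variations by dots, and use the coordinates

$$y_1=\dot a'+q\dot a(1),\quad y_2=-\dot a'+q\dot a(-1),\quad y_3=\dot b'+\dot b(1),\quad y_4=-\dot b'+\dot b(-1).$$

Differentiation gives

$$\dot t_1=-(y_1+y_3),\qquad \dot t_2=-y_1/4,\qquad \dot\eta_2=(1+3q)\dot t_1-(4+2q^2)\dot t_2,$$

$$\dot a^+(\tau)=\theta\dot a(-\tau)+\dot\eta_2\,a_0(-\tau)+\big(q(\tau+1)-1\big)\dot t_2,$$

$$\dot b^+(\tau)=-\theta\dot b(-\tau)+\big(\theta+q(\tau+1)\big)(\dot t_2-\dot t_1).$$

Using $a_0'+qa_0(1)=0$ and $-a_0'+qa_0(-1)=1$, we obtain $y^+=J(q)y$, where

$$J(q)=\begin{pmatrix}
-3q&1+2q&-1-3q&0\\
1+\frac52q&0&0&0\\
\frac34(1+5q)&0&1+5q&-1-2q\\
\frac34(1+q)&0&-q&0
\end{pmatrix}.$$

The eigenvalues of $J(0)$ are $0$, $\pm\frac12$ and $1$. The eigenvalue $1$ has right eigenvector $(1,1,0,\frac34)$ and left eigenvector $(0,0,1,-1)$. Their product is $-\frac34$, and their product through $J'(0)$ is $\frac32$. This eigenvalue therefore continues as $1-2q+O(q^2)$. Fix $q>0$ so small that $J(q)$ has spectral radius less than one. The variable $s$ adds only the eigenvalue $0$.

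Now let $(\varepsilon,\mu,c)$ vary near $(0,1,1)$, and impose $s=-1$, $t_1=\mu$, $t_2=1$. The values $H_1(\mu)$ and $H_2(1)$ do not depend on $q_1,q_2$. The fixed point equation has the form $\ell_0=\eta_1\eta_2R\ell_0+(\text{a known line})$. Since $R^2=I$ and $\eta_1\eta_2>1$, it has a unique solution, whose coordinates $(a,b)$ are smooth in $(\varepsilon,\mu,c)$. The two stationarity conditions in (2.3) are then linear equations for $q_1$ and $q_2$ respectively, with coefficients close to $a_0(1)\neq0$. They determine $q_1$ and $q_2$ smoothly. By continuity, (i) holds near $(0,1,1)$. So does (iii), because $\ell_0^\top P=ca+tb/\mu$ has a derivative close to $a_0'<0$.

It remains to choose $c$. One has $K=\varepsilon(c+\theta)/(1+\varepsilon c^2)$, and $\Delta$ is smooth in $(\varepsilon,\mu,c)$. For $\varepsilon=0$ and $\mu=1$, one has $\eta_2=c+\theta-1$. Evaluating (2.4) at $\tau=\pm1$ gives

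$$a(1)=\frac2{\eta_2^2-1},\qquad b(1)=\frac{2(c-1)}{\eta_2^2-1},\qquad \Delta=(c-1)a(1)+b(1)=\frac{4(c-1)}{\eta_2^2-1}.$$

By the implicit function theorem, the equation $\Delta=\frac12(1-\mu)K^2$ has a smooth solution $c(\varepsilon,\mu)$ with $c(0,1)=1$. Fixing a small $\varepsilon>0$ completes the proof. $\square$

We must now join $H_1$ and $H_2$ without creating other stationary points on the search lines. The next lemma serves to smooth the junctions.

**Lemma 2.2** *Let $P,H:[0,\rho_0]\to\mathbb R^2$ be smooth, with $P(0)=H(0)$. Suppose that each line $L$ of a finite family satisfies $(L^\top P)'>0$ on $[0,\rho_0]$ and $(L^\top H)'>0$ on $(0,\rho_0]$. Then there is a smooth map $G$, equal to $H$ near $0$ and to $P$ near $\rho_0$, such that $(L^\top G)'>0$ on $(0,\rho_0]$ for all these lines.*

**Proof.** Let $0<\rho_1<\rho_0$ and $\nu>0$. Since $\int_0^{\rho_1}d\rho/\rho=\infty$, there is a smooth function $\zeta$ that vanishes near $0$, equals $1$ on $[\rho_1,\rho_0]$, and satisfies $0\le\rho\zeta'(\rho)\le\nu$. For $G=H+\zeta(P-H)$ one has

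$$(L^\top G)'=(1-\zeta)(L^\top H)'+\zeta(L^\top P)'+\zeta'L^\top(P-H).$$

If $(L^\top H)'(0)=0$, then $L^\top(P-H)>0$ on $(0,\rho_1]$ for small $\rho_1$, and the sum is positive. Otherwise, the sum of the first two terms exceeds a positive constant independent of $\zeta$, while the third term is $O(\nu)$. It suffices to take $\rho_1$ and $\nu$ small. $\square$

**Proposition 2.3** *There are $\mu\in(0,1)$, $\delta\in(0,\frac14)$, a line $\ell_0$, and a $C^\infty$ map $G$ supported in $[-2,2]$, with $G(-t)=QG(t)$, such that:*

*(i) assertion (i) of Lemma 2.1 holds with $H_1=H_2=G$;*

*(ii) $\varphi_{\ell_0}'(t)$ has the sign of $t-\mu$ on $[-1-3\delta,1+3\delta]$, and $\varphi_{\ell_1}'(t)$ has the sign of $t-1$ on $[\mu,1+3\delta]$.*

**Proof.** Take the data of Lemma 2.1, and set $L_0=\eta_1\ell_0$, $L_1=\ell_1$ and $L_2=\ell_2/\eta_2$. By (2.3),

$$L_0-L_1=(t-\mu)H_1(\mu)^*,\qquad L_2-L_1=(t-1)H_2(1)^*/\eta_2. \tag{2.5}$$

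The line $L_2$ is a positive multiple of $RL_0$. By symmetry, it is therefore enough to construct $G$ for $t\ge0$ so that the derivatives $(L_j^\top G)'$ have the following signs.

| | $0\le t<\mu$ | $t=\mu$ | $\mu<t<1$ | $t=1$ | $1<t\le1+3\delta$ |
|---|---|---|---|---|---|
| $L_0$ | $-$ | $0$ | $+$ | $+$ | $+$ |
| $L_1$ | any | $-$ | $-$ | $0$ | $+$ |
| $L_2$ | $+$ | $+$ | $+$ | $+$ | $+$ |

From (2.5), the stationarity conditions and $H_1(\mu)^\top H_2(1)^*=1+\eta_2$, we get

$$(L_1^\top H_1)'(\mu)=-1,\qquad (L_2^\top H_1)'(\mu)=1/\eta_2+O(1-\mu),$$

$$(L_0^\top H_2)'(1)=K+O(1-\mu),\qquad (L_2^\top H_2)'(1)=1/\eta_2.$$

Together with the two positive second derivatives of Lemma 2.1 (i), these identities show that $H_1$ has the required signs near $\mu$, and $H_2$ near $1$, once $\mu$ is close to $1$.

On $[0,\mu]$ we use the map $P$ of Lemma 2.1 (iii). Since $P(-t)=QP(t)$, it satisfies $(L_0^\top P)'<0$ and $(L_2^\top P)'>0$ on this closed interval.

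On $[\mu,1]$, write $t=\mu+(1-\mu)\rho$ and $\vartheta=\rho/(K+(1-K)\rho)$. Thus $\vartheta$ increases from $0$ to $1$. Define

$$\tilde P=(1-\vartheta)H_1(\mu)+\vartheta H_2(1)+(1-\mu)N(\rho)\,(1,0),$$

$$N(\rho)=\frac{\frac12(\vartheta-\rho)K^2-\rho(1-\vartheta)L_1'^\top H_1(\mu)+(1-\rho)\vartheta L_1'^\top H_2(1)}{a_1(t)},$$

where $a_1$ is the first component of $L_1$. The function $N$ vanishes at $0$ and at $1$. Both $N$ and $dN/d\rho$ stay bounded as $\mu\to1$. By Lemma 2.1 (ii), this choice gives

$$L_1^\top\tilde P=L_1(\mu)^\top H_1(\mu)-\rho\Delta,$$

so that $(L_1^\top\tilde P)'=-K^2/2$. Using (2.5) and $1-(1-K)\vartheta=K/(K+(1-K)\rho)$, we find

$$(L_0^\top\tilde P)'=-\frac{K^2}2+\frac{K^2}{(K+(1-K)\rho)^2}+O(1-\mu)\ge\frac{K^2}2+O(1-\mu),$$

$$(L_2^\top\tilde P)'=-\frac{K^2}2+\frac1{\eta_2}+1-\vartheta+(1-\rho)\frac{d\vartheta}{d\rho}+O(1-\mu)\ge\frac1{\eta_2}-\frac{K^2}2+O(1-\mu).$$

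Both derivatives are positive on $[\mu,1]$ when $\mu$ is close to $1$. We fix such a $\mu$.

Now apply Lemma 2.2 three times, with the distance to the junction as variable:

- to the left of $\mu$, with $P$, $H_1$ and the lines $L_0,-L_2$;
- to the right of $\mu$, with $\tilde P$, $H_1$ and the lines $L_0,-L_1,L_2$;
- to the left of $1$, with $\tilde P$, $H_2$ and the lines $-L_0,L_1,-L_2$.

Finally, set $G=H_2$ on $[1,1+3\delta]$ with $\delta$ small, and cut $G$ off smoothly before $t=2$. The symmetric extension is smooth at $0$, where $G=P$. Since $G=H_1$ near $\mu$ and $G=H_2$ near $1$, the map $T$ is that of Lemma 2.1. $\square$

## 3 Failure of the PRP method for all accurate line searches

We fix the objects of Proposition 2.3 and keep the notation $L_0=\eta_1\ell_0$. Choose $M\ge4(1+|\varphi_\ell'(t)|)$ for all $t$ and all $\ell$ in a fixed neighborhood of $\{\ell_0,\ell_1,L_0\}$. Let $\chi$ be an even $C^\infty$ function, nondecreasing on $[0,\infty)$, such that

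$$\chi=0\text{ on }[0,1+\delta],\quad \chi'\ge M\text{ on }[1+2\delta,3],\quad \chi'\ge1\text{ on }[3,4],\quad \chi'=1\text{ on }[4,\infty).$$

Let $\Phi:\mathbb R^2\to[0,\infty)$ be $C^\infty$, convex and radial, with $\Phi=0$ on the unit ball and $\Phi(z)\ge\|z\|^2-2$. For a small number $h_0>0$, define

$$f(t,z)=z^\top G(t)+\Phi(z)+h_0\,\chi\big(t+h_0L_0'^\top z\big). \tag{3.1}$$

This function is $C^\infty$, and its level sets are bounded because $G$ is bounded. The function $f\circ\Sigma$ has the same form, with $-QL_0'$ in place of $L_0'$.

The next lemma controls whole search rays, so that a line search cannot escape by taking a long step.

**Lemma 3.1** *There are $\nu,\gamma>0$ and neighborhoods $W_0$, $W_1$, $W_2$ of $(\ell_0,-1)$, $(\ell_1,\mu)$, $(L_0,-5)$ such that the following holds for all small $h_0$. Let $(\ell,s)\in W_j$ and $0<h\le2h_0$. Put $t_*=1$ if $j=1$, and $t_*=\mu$ otherwise. Then $F(t)=f(t,h\ell(t))/h$ satisfies*

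$$F'\le-\gamma\text{ on }[s,t_*-\nu],\qquad F''>0\text{ on }[t_*-\nu,t_*+\nu],\qquad F'\ge\gamma\text{ on }[t_*+\nu,\infty).$$

*Moreover, $\nu<\delta/2$, and $f=f_0$ near $(t,h\ell(t))$ whenever $|t|\le1+\delta/2$. The same holds for $f\circ\Sigma$.*

**Proof.** By Proposition 2.3 and continuity, we can choose $\nu<\delta/2$, $\gamma\le\frac14$ and bounded neighborhoods so that $\varphi_\ell$ satisfies the three inequalities on the part of the ray where $|t|\le1+3\delta$. We also arrange that $-6<s<t_*-\nu$, and that $|s|<1+\delta/2$ on $W_0$ and $W_1$.

Put $\tau(t)=t+h_0hL_0'^\top\ell(t)$. For small $h_0$, one has $\tau'\ge\frac12$, $|\tau(t)-t|<\delta/2$ for $|t|\le2$, and $\|h\ell(t)\|<1$ for $|t|\le6$. This gives the assertion $f=f_0$. Now write

$$F'=\varphi_\ell'+X+Y,\qquad X=\frac{h_0}h\chi'(\tau)\tau',\qquad Y=\frac1h\frac d{dt}\Phi(h\ell(t)).$$

The term $Y$ vanishes for $|t|\le6$, and is nonnegative for $t\ge6$ by convexity. The term $X$ vanishes for $|t|\le1+\delta/2$, and $tX\ge0$ everywhere. Hence $X$ and $Y$ only reinforce the inequalities for $|t|\le1+3\delta$.

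For $1+3\delta\le|t|\le2$, one has $|X|\ge M/4\ge1+|\varphi_\ell'|$. For $|t|\ge2$, one has $\varphi_\ell'=0$ and $|X|\ge\frac14$. The inequalities follow on the whole ray. The argument for $f\circ\Sigma$ is identical. $\square$

We state the main result for the perturbed update

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+(1+e_k)\beta_{k+1}d_k+r_k, \tag{3.2}$$

where $\beta_{k+1}$ is given by (1.3). The PRP method is the case $e_k=0$, $r_k=0$.

**Theorem 3.2** *There are a $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ with bounded level sets, a nonempty open set $U$, and constants $\bar\omega,\kappa>0$ with the following property. Let $x_0\in U$. Consider any sequence satisfying (1.1), (3.2) and (1.5), with $\omega_2\le\bar\omega$, $|e_k|\le\bar\omega$ and $\|r_k\|\le\bar\omega$. Then, for all $k\ge0$:*

*(i) $\|g_k\|\ge\kappa$;*

*(ii) $g_k^\top d_k\le-\frac12\|g_k\|^2$, and (1.4) holds with $\omega_1=\kappa$;*

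*(iii) the function $\alpha\mapsto f(x_k+\alpha d_k)$ has exactly one stationary point on $[0,\infty)$, which is its minimizer there; in particular, steps satisfying (1.5) exist;*

*(iv) $\|g_k\|$, $|g_k^\top d_k|$, $\alpha_k$, $|\beta_{k+1}|$ and $1/|\beta_{k+1}|$ are at most $1/\kappa$.*

**Proof.** We first construct an invariant set of states for $f_0$. By (2.1), condition (1.5) means that

$$\varphi_\ell'(t)=\varpi\,\varphi_\ell'(s)\quad\text{for some }|\varpi|\le\omega_2. \tag{3.3}$$

Collect in a vector $\xi$ the values of $\varpi$, $e$ and $r$ for two successive steps. Starting from $(\ell,s,h,1)$, solve (3.3) near $\mu$ and apply (2.2). Then solve (3.3) near $1$, apply (2.2) again, and reflect by $\Sigma$. The new state again has $\sigma=1$, and we denote its other components by $\Psi(\ell,s,h;\xi)$.

By the implicit function theorem, $\Psi$ is smooth near $(\ell_0,-1,0;0)$, and $\Psi(\ell,s,0;0)=(T(\ell,s),0)$. Its last component is $h$ times a smooth factor, which equals $1/(\eta_1\eta_2)$ at that point. The derivative of $\Psi(\cdot\,;0)$ at $(\ell_0,-1,0)$ is therefore block triangular. By Proposition 2.3, its spectral radius is less than one.

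Choose a norm in which this derivative is a strict contraction. Then $\Psi(\cdot\,;0)$ maps every small closed ball $V$ centered at $(\ell_0,-1,0)$ into its interior. By compactness,

$$\Psi(V;\xi)\subset V\quad\text{for all small }\xi. \tag{3.4}$$

At the fixed point, (2.3) gives $\varphi_{\ell_0}'(-1)=\varphi_{\ell_1}'(\mu)=-1$. We may thus fix $V$ so small that the following hold on $V$ for small $\xi$:

- the first step starts in $W_0$, the second starts in $W_1$, and each ends within $\nu$ of its value $t_*$;
- at the start of each step, $-2\le\varphi_\ell'(s)\le-\frac34$;
- the first step at most doubles $h$, and the two steps together decrease it.

All these choices are independent of $h_0$.

Next we pass from $f_0$ to $f$. Suppose that $(x_k,d_k)$, or its image under $\Sigma$, has a state with $\sigma=1$, $(\ell,s,h)\in V$ and $0<h\le h_0$. Let $\bar\omega<\gamma/2$. By Lemma 3.1, any step that satisfies (1.5) ends in $[\mu-\nu,\mu+\nu]$. On this interval $f=f_0$ and $\varphi_\ell'$ is strictly increasing, so the step is the solution of (3.3) used in the definition of $\Psi$. The same argument applies to the next step. Since the iteration commutes with the orthogonal map $\Sigma$, (3.4) shows that $(x_{k+2},d_{k+2})$ satisfies the hypothesis made on $(x_k,d_k)$, provided $\bar\omega$ is small.

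It remains to reach $V$ from a steepest descent step. Take $x_0=(-5,h_0L_0(-5))$. For small $h_0$, only the last term of (3.1) is nonzero near $x_0$, and $\chi'=-1$ there. Thus

$$d_0=-g_0=h_0(1,h_0L_0'),$$

and the first ray is $t\mapsto(t,h_0L_0(t))$. By Lemma 3.1, the exact step ends at $t=\mu$. Then $g_1^\top g_0=0$ and $g_1=(O(h_0),G(\mu))$, so that

$$d_1=-g_1+\frac{\|g_1\|^2}{1+h_0^2\|L_0'\|^2}\,(1/h_0,L_0').$$

The state $(\ell,\mu,h,1)$ of $(x_1,d_1)$ therefore satisfies $h/h_0\to1$ and

$$\ell(\tau)\to L_0(\tau)-(\tau-\mu)G(\mu)^*=\ell_1(\tau)\qquad\text{as }h_0\to0.$$

After a second exact step and the reflection $\Sigma$, the state tends to $(\ell_0,-1,0,1)$, with $h/h_0\to1/\eta_2<1$. We now fix $h_0$ so small that $(\ell,s,h)$ lies in the interior of $V$, with $h<h_0$.

The gradient of $f$ is constant near $x_0$, so nearby starting points give rays covered by $W_2$, with initial slope $|F'(s)|\le2$. By Lemma 3.1, the first two steps are continuous functions of the starting point and of their parameters $\varpi,e,r$. Hence the conclusion of the previous paragraph persists for all starting points in a small ball $U$ around $x_0$, once $\bar\omega$ is small. By induction, the state at every even index $k\ge2$ lies in $V$, up to reflection.

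Assertion (iii) now follows from Lemma 3.1. For $k\ge1$, in terms of the state at iteration $k$, reflected if necessary, one has

$$\|g_k\|^2=\|G(s)\|^2+O(h^2),\qquad g_k^\top d_k=\|G(s)\|^2\varphi_\ell'(s),\qquad \alpha_k=\frac{h(t-s)}{\|G(s)\|^2},$$

$$\frac{f(x_{k+1})-f(x_k)}{\alpha_kg_k^\top d_k}=\frac{\varphi_\ell(t)-\varphi_\ell(s)}{(t-s)\varphi_\ell'(s)}.$$

At both steps of the limit cycle, $G(s)$ and $\beta$ are nonzero and the last ratio is positive. Thus (i), (ii) and (iv) hold for $k\ge1$, provided $V$, $h_0$, $U$ and $\bar\omega$ were chosen small enough, in this order. They hold for $k=0$ by continuity, after reducing $\kappa$. $\square$

The errors allowed in (3.2) cover most formulas that agree with (1.3) under exact line searches. Put $y_k=g_{k+1}-g_k$ and consider

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^\top y_k}{D_k}\,d_k+\frac{g_{k+1}^\top d_k}{D_k}\,(A_kd_k+B_ky_k), \tag{3.5}$$

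where $D_k$ is one of $\|g_k\|^2$, $-g_k^\top d_k$ and $d_k^\top y_k$, and where

$$|A_k|+|B_k|\le C\big(1+\alpha_k+\|y_k\|^2/|d_k^\top y_k|\big). \tag{3.6}$$

With $A_k=B_k=0$, these are the PRP, Liu-Storey [10] and Hestenes-Stiefel [9] methods. The three-term PRP method [18] has $D_k=\|g_k\|^2$, $A_k=0$ and $B_k=-1$. With $D_k=d_k^\top y_k$, the untruncated Hager-Zhang method [8] has $A_k=-2\|y_k\|^2/D_k$ and $B_k=0$. The unscaled memoryless BFGS method [17] has $A_k=-\alpha_k-\|y_k\|^2/D_k$ and $B_k=1$.

**Corollary 3.3** *Let $f$ and $U$ be as in Theorem 3.2, and let $C>0$. There is $\bar\omega_C>0$ such that (i)–(iv) hold for every sequence with $x_0\in U$ and $d_0=-g_0$ that satisfies (1.1), (3.5), (3.6), and (1.5) with $\omega_2\le\bar\omega_C$.*

**Proof.** Formula (3.5) has the form (3.2), with

$$1+e_k=\frac{\|g_k\|^2}{D_k}\Big(1+A_k\frac{g_{k+1}^\top d_k}{g_{k+1}^\top y_k}\Big),\qquad r_k=B_k\frac{g_{k+1}^\top d_k}{D_k}\,y_k.$$

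Suppose that $|e_j|\le\bar\omega$ and $\|r_j\|\le\bar\omega$ for all $j<k$. The run up to $x_{k+1}$ can be continued with exact steps and zero errors, so Theorem 3.2 applies to it. In what follows, the implied constants depend only on $\kappa$ and $C$.

For $\omega_2\le\frac12$, both $D_k$ and $d_k^\top y_k$ are at least $\kappa^2/4$. Hence $A_k$ and $B_k$ are bounded. Also $|g_{k+1}^\top y_k|\ge\kappa^3$ and $g_{k+1}^\top d_k=O(\omega_2)$. This gives $r_k=O(\omega_2)$, and the same holds at the earlier indices.

By (3.2), $g_k^\top d_k=-\|g_k\|^2+O(\omega_2)$. Thus $D_k=\|g_k\|^2+O(\omega_2)$ and $e_k=O(\omega_2)$. For small $\omega_2$, the induction continues. $\square$

The dimension in Theorem 3.2 cannot be lowered. In the plane, with exact line searches, the PRP and DFP directions are both descent directions orthogonal to $y_k$. The two methods therefore have the same iterates when started along $-g_0$. Powell [16] proved that, for a $C^2$ function of two variables with bounded level sets, the DFP gradients are not bounded away from zero if each step is the first local minimizer. Thus (i) and (iii) cannot both hold for $n=2$.

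For $n>3$, the PRP method and the methods (3.5) fail in the same way. It suffices to add to $f$ a smooth coercive function of the extra variables that vanishes near the origin. Started there, these variables never move.

## 4 Convergence in the absence of level segments

The function (3.1) is constant on a segment of the $t$-axis. We now show that, without such a segment, the line search alone does suffice.

**Assumption 4.1** *The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $\Lambda$ on the convex hull of $\mathcal L$.*

Put $p_k=-g_k^\top d_k/\|d_k\|$. Besides (1.5) and (1.6), we require that, for some constants $c_1,c_2>0$,

$$f(x_{k+1})\le f(x_k)-c_1p_k^2, \tag{4.1}$$

$$g(x)^\top d_k\le c_2p_k\|d_k\|\quad\text{for all }x\in[x_k,x_{k+1}]. \tag{4.2}$$

The modified line search of [2, Section 3] limits each extrapolation to a distance $\gamma_2p_k$, where $\gamma_2$ is a constant. In [2] it is combined with a change of the formula for $\beta_{k+1}$. Here we keep (1.3), and we stop the search when (1.5) and (1.6) hold. By [2, Propositions 2.3 and 3.3], either the search terminates or the gradients at its trial points accumulate at zero.

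**Lemma 4.2** *Under Assumption 4.1, every step returned by this line search satisfies (4.1) and (4.2), with $c_1=\omega_1\omega_2(1-\omega_2)/\Lambda$ and $c_2=\Lambda\gamma_2$.*

**Proof.** Let $\phi(\alpha)=f(x_k+\alpha d_k)$. The first phase of the search produces nodes $0=a_0<\dots<a_m$ such that $\phi'(a_i)<0$ and $(a_{i+1}-a_i)\|d_k\|\le\gamma_2p_k$ for $i<m$. By [2, (2.1)],

$$\phi(a_j)\le\phi(0)+\omega_1\sum_{i<j}(a_{i+1}-a_i)\max_{l\le i}\phi'(a_l),\qquad j\le m.$$

The returned step satisfies $\alpha_k\le a_m$ and $\phi(\alpha_k)\le\phi(a_m)$. Every point of $[x_k,x_{k+1}]$ thus lies within $\gamma_2p_k$ of a node in $\mathcal L$ at which the slope is negative. This gives (4.2).

The rest is the computation of [2, Proposition 3.2]. The first phase ends only when (1.5) holds or $\phi'(a_m)\ge0$. Hence there is a first index $j$ with $\phi'(a_j)\ge\omega_2\phi'(0)$. Then $a_j\|d_k\|\ge(1-\omega_2)p_k/\Lambda$ and $\phi(a_m)\le\phi(0)+\omega_1\omega_2a_j\phi'(0)$, which gives (4.1). $\square$

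Powell [14] observed that, with exact line searches, the PRP gradients are not bounded away from zero if the steps tend to zero. The rigidity of analytic functions in such cycles is discussed in [11]. The next theorem allows inexact searches and gives convergence of the whole gradient sequence.

**Theorem 4.3** *Let Assumption 4.1 hold and let $\omega_2\in(0,1)$. Let $\{x_k\}$ be an infinite PRP sequence satisfying (1.5), (1.6), (4.1) and (4.2), and put $\bar f=\lim f(x_k)$. Then $g_k\to0$, or $f$ equals $\bar f$ on a segment of positive length. In particular, $g_k\to0$ if $f$ is real analytic on $\mathbb R^n$.*

**Proof.** Suppose that there is no such segment. Let $D$ be the diameter of $\mathcal L$, and let $\Gamma$ bound $\|g\|$ on $\mathcal L$. By (4.1), $p_k\to0$. By (4.2), every $x\in[x_k,x_{k+1}]$ satisfies

$$f(x_{k+1})-c_2Dp_k\le f(x)\le f(x_k)+c_2Dp_k.$$

Thus $f$ tends to $\bar f$ uniformly on the steps. It follows that $\|x_{k+1}-x_k\|\to0$, since otherwise a subsequence of the steps would converge to a segment on which $f=\bar f$.

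Assume that $x_{k_j}\to\bar x$ with $g(\bar x)\neq0$. Choose a closed ball $B$, with center $\bar x$ and radius $\varrho>0$, on which $\|g\|\ge\epsilon>0$. Call $k$ *inner* if $x_{k-1}$ and $x_k$ both lie in $B$. Along the inner indices,

$$|\beta_k|\le\Gamma\Lambda\epsilon^{-2}\|x_k-x_{k-1}\|\to0.$$

Moreover, (1.2) and (1.5) give

$$\epsilon^2\le\|g_k\|^2=-g_k^\top d_k+\beta_kg_k^\top d_{k-1}\le p_k\|d_k\|+p_{k-1}\|\beta_kd_{k-1}\|\le(p_k+p_{k-1})(\|d_k\|+\Gamma).$$

Hence $\|d_k\|\to\infty$ along the inner indices. Since $\|d_k\|\le\Gamma+|\beta_k|\|d_{k-1}\|$, every large inner index satisfies

$$\|d_k\|\le\tfrac12\|d_{k-1}\|. \tag{4.3}$$

These two facts show that the iterates cannot stay in $B$ forever.

For large $j$, let $m_j$ be the last index such that $x_{k_j},\dots,x_{m_j}\in B$. As the steps tend to zero, $m_j>k_j$ and $\|x_{m_j}-x_{k_j}\|\to\varrho$. Also $N_j:=\|d_{m_j}\|\to\infty$. By (4.3), $\|d_k\|\ge2^{m_j-k}N_j$ for $k_j<k\le m_j$.

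By (1.2), the angle between the lines $\mathbb Rd_k$ and $\mathbb Rd_{k-1}$ is at most $2\Gamma/\|d_k\|$. The angle between $\mathbb Rd_k$ and $\mathbb Rd_{k_j}$ is therefore at most $4\Gamma\,2^{k-m_j}/N_j$. Summing over the steps, we see that the polygonal path from $x_{k_j}$ to $x_{m_j}$ stays within $8\Gamma D/N_j$ of the line $x_{k_j}+\mathbb Rd_{k_j}$.

The projection of this path on the line contains a segment whose length tends to $\varrho$. Every point of that segment lies within $8\Gamma D/N_j$ of the path, so $f$ tends to $\bar f$ uniformly on it. Along a subsequence, we obtain a segment of length $\varrho$ on which $f=\bar f$, a contradiction. Every cluster point is thus stationary, and $g_k\to0$.

Finally, an analytic function that equals $\bar f$ on a segment equals $\bar f$ on the whole line through it. That line would lie in $\mathcal L$, which is bounded. $\square$

## 5 Conclusion

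We have shown that, for small curvature tolerances, no rule for choosing strong Wolfe steps makes the PRP method globally convergent on smooth functions with bounded level sets. The failure occurs in three variables, on an open set of starting points, and survives small errors in the update. In this range of tolerances, a general convergence theorem must change the directions, as in [2, 6], or give up the strong curvature condition, as in [7]. Our example does not apply to methods with restarts or truncation; every second $\beta_k$ in it is negative.

For real analytic functions with a bounded level set, neither change is needed. The bounded extrapolation of [2], used with the original formula, gives $g_k\to0$ for every $\omega_2<1$ whenever its line searches terminate.

Our threshold $\bar\omega$ is not explicit. Whether a suitable line search can restore convergence for larger tolerances, such as $\omega_2=0.1$, or under the one-sided curvature condition, remains open.
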